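# Sensor Deception Attacks That Defeat Every Supervisor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider partially observed discrete event systems whose sensor readings may be inserted and deleted as permitted by an attack automaton. The supervisor must avoid critical states and deadlock. We ask whether the automaton permits one deterministic attack that defeats every supervisor, including those designed with full knowledge of that attack. The attacker sees the observable events, and it completes its insertions before the next such event occurs. For attackers limited to $k$ edits, or to $k$ deletions, the problem is 2EXPTIME-complete when $k=1$ and undecidable for every fixed $k\ge2$. For a one-state attack automaton, it is decidable exactly when every insertable event is deletable or no event is deletable. If the attacker also sees the control decisions, the problem is decidable for every attack automaton, and the undecidable cases above become Ackermann-complete.

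## I. Introduction

A supervisor that is to withstand sensor attacks must be designed against some description of the attacker. In the framework of Meira-Góes, Lafortune and Marchand [1], this description is an automaton $A$ listing the permitted sequences of insertions and deletions. Their two basic examples are the all-out attacker and the attacker that deletes one reading. Such an automaton stands for a whole class of attacks, and a robust supervisor must cope with all of them.

When no acceptable supervisor exists, there are two possible explanations. Each attack in the class might be manageable, so that the designer only lacks the knowledge of which one will be used. Or one attack might defeat every supervisor, even after its code is disclosed. We call such an attack *irresistible*. In this paper, we study the problem of telling these situations apart. We require safety and absence of deadlock, since for safety alone it is always best to disable every controllable event.

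Most work on sensor deception orders the quantifiers differently. In [1], [3]–[6], one supervisor is sought against a class of attacks. In [2], one attack is sought against a known supervisor. The closest formulation is that of [7], where a covert attacker must succeed against all safe supervisors consistent with a finite set of recorded observations. Here no observations constrain the supervisor, and it may be redesigned after the attack is fixed.

Our quantifier pattern is that of the games with a weak adversary of Chatterjee and Doyen [8], [9]. They prove 2EXPTIME-completeness when the player who commits first is less informed than its opponent. When that player is perfectly informed, they prove that reachability is decidable and may require non-elementary memory. Neither case covers the attacker of [1], which sees the true readings but not the control decisions. Moreover, this attacker cannot choose plant transitions, so lower bounds for general games do not carry over directly. We borrow from [8], [9] the counting of indistinguishable histories and the secret inspection of a tape cell.

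Our results for the attacker of [1] are summarized below. Here $I$ and $D$ are the sets of insertable and deletable events.

| Attack automaton | Existence of an irresistible attack |
|---|---|
| One state, $I\subseteq D$ (e.g., all-out) or $D=\emptyset$ | in EXPTIME |
| Any other one-state automaton | undecidable |
| At most one deletion, or one edit | 2EXPTIME-complete |
| At most $k$ deletions, or $k$ edits, $k\ge 2$ fixed | undecidable |

Thus both examples of [1] are decidable, while every budget between them is undecidable. To our knowledge, this problem has not been studied before. The case $I\subseteq D$ rests on the known link between insertion-deletion attacks and unobservability [4].

The main difficulty is that two edits leave the attacker almost no choice along any single execution. Our reduction therefore spreads a computation over many executions that look alike to the supervisor, each of which stores one unit of a counter. The supervisor audits the computation through decisions that the attacker cannot see. We also show that revealing these decisions restores decidability.

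Section II fixes notation and Section III states the problem. Section IV gives the reduction and the classification. Section V treats attackers that see the control decisions, and Section VI concludes. Proofs are in the Appendix.

## II. Preliminaries

The plant is a finite deterministic automaton $G=(X,\Sigma,\delta,x_0)$ with critical states $X_{crit}\subseteq X$. The events are partitioned into controllable and uncontrollable ones, $\Sigma_c$ and $\Sigma_{uc}$. They are also partitioned into observable and unobservable ones, $\Sigma_o$ and $\Sigma_{uo}$. The set of control decisions is $\Gamma=\{\gamma\subseteq\Sigma:\Sigma_{uc}\subseteq\gamma\}$. A supervisor is a function $S:\Sigma_o^*\to\Gamma$.

We write $\Gamma_G(x)$ for the set of events active at $x$. For $E\subseteq X$, let $NX_e(E)$ be the set of $e$-successors of $E$. Let $UR_\gamma(E)$ be the set of states reachable from $E$ by strings over $\gamma\cap\Sigma_{uo}$.

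In the plants that we construct, $bad$ is the only critical state. The event $\tau$ is uncontrollable and unobservable, and the state $ok$ has only a $\tau$-loop.

**Example 1.** Let $b,\#$ be observable and uncontrollable, and let $a_0,a_1$ be unobservable and controllable. The plant $H$ has the following transitions, for $\nu\in\{0,1\}$:
$$x_0\xrightarrow{a_\nu}g_\nu,\qquad g_1\xrightarrow{b}g_0\xrightarrow{\#}n_0,\qquad g_0\xrightarrow{b}g'\xrightarrow{\#}n_1,$$
$$n_\nu\xrightarrow{a_\nu}ok,\qquad n_\nu\xrightarrow{a_{1-\nu}}bad.$$
No decision avoids both deadlock and damage at both $n_0$ and $n_1$. A supervisor that initially enables $a_\nu$ must therefore distinguish $b^\nu\#$ from $b^{\nu+1}\#$.

## III. Irresistible Deception Attacks

### A. Attack automata

Let $\Sigma_a\subseteq\Sigma_o$ be the set of compromised events. For $e\in\Sigma_a$, the letters $e_i$ and $e_d$ denote its insertion and its deletion. These letters are called *edits*. As in [1], an *attack automaton* $A$ is a finite deterministic automaton over $\Sigma_o$ and the edits. At each of its states, and for each $e\in\Sigma_o$, at least one of $e,e_d$ is active. Its transition function is $\delta_A$ and its initial state is $z_0$.

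The automaton $\mathrm{Edit}_k$ generates the strings with at most $k$ edits. The automaton $\mathrm{Del}_k$ generates those with at most $k$ deletions and no insertion. When an attack automaton is fixed, the plant may have further uncompromised events, which do not change the state of $A$.

### B. Implementations

**Definition 1.** A *move* at a state $z$ of $A$ is a set of letters active at $z$, of one of two forms:

- a single insertion;
- a set with no insertion and exactly one of $e,e_d$ for each $e\in\Sigma_o$.

An *implementation* $F$ of $A$ assigns to each $s\in\mathcal L(A)$ a move $F(s)$ at $\delta_A(z_0,s)$. An *eavesdropping implementation* assigns such a move $F(s,w)$ to each $s\in\mathcal L(A)$ and each sequence $w\in\Gamma^+$.

Implementations describe the deterministic attack functions of [2], encoded as in [1, App. A]. Definition 1 does not exclude endless insertion, but Proposition 1 shows that it is never needed. Implementations do not eavesdrop unless we say so.

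### C. Controlled system

A *configuration* $(x,s,u)$ consists of a plant state, an *attack string* and a *received string*. Runs start at $(x_0,\epsilon,\epsilon)$. Let $\gamma=S(u)$. Let $\theta$ be $F(s)$, or $F(s,w)$ where $w$ lists the decisions of $S$ at all prefixes of $u$. The transitions are as follows.

1. An unobservable $e\in\gamma\cap\Gamma_G(x)$ leads to $(\delta(x,e),s,u)$.
2. An observable $e\in\gamma\cap\Gamma_G(x)$ leads to $(\delta(x,e),se,ue)$ if $e\in\theta$, and to $(\delta(x,e),se_d,u)$ if $e_d\in\theta$.
3. If $\theta=\{e_i\}$, the insertion leads to $(x,se_i,ue)$ if $e\in\gamma$, and to $(x,se_i,u)$ otherwise.

This is the closed loop of [1], in which insertions of disabled events are ignored. The *observable string* of a run is the sequence of observable events that the plant executes.

*Remark 1.* Fix $F$ and $S$. Two runs whose observable strings share a prefix $t$ have the same attack string and the same received string just before the observable event that follows $t$. Indeed, that event must wait until $F$ stops inserting. If $F$ does not eavesdrop, this also holds for runs under two supervisors that enable the same observable events at every string.

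### D. Problem formulation

**Definition 2.** A configuration $(x,s,u)$ is a *failure* if $x\in X_{crit}$ or $\Gamma_G(x)\cap S(u)=\emptyset$. The supervisor $S$ *resists* $F$ if no failure is reachable. It *resists* $A$ if it resists all implementations of $A$. We call $F$ *irresistible* if no supervisor resists it.

Every string of $A$ is produced by some implementation. Hence resisting $A$ amounts to the robustness of [1] together with absence of deadlock.

**Problem 1.** Given $G$, $X_{crit}$ and $A$, decide whether $A$ has an irresistible implementation.

**Example 2.** Consider $H$ with $\Sigma_a=\{b\}$. By Remark 1, the strings $b^\nu\#$ and $b^{\nu+1}\#$ are received differently unless the $(\nu+1)$-th $b$ is deleted. An implementation of $\mathrm{Del}_1$ can delete the first or the second $b$, but not both. So no supervisor resists $\mathrm{Del}_1$, yet each of its implementations is resisted. The implementation of $\mathrm{Del}_2$ that deletes both is irresistible.

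**Proposition 1.** Let $F$ be irresistible, possibly eavesdropping. Then there is an $N$ such that every supervisor has a failure with $|s|<N$. Consequently, $F$ can be replaced by an irresistible implementation of the same kind that inserts nothing once $|s|\ge N$. If $F$ does not eavesdrop, the replacement can be finite-state.

For a finite-state $F$, the usual subset construction gives a finite safety game. It decides in exponential time whether $F$ is resisted, and yields a finite-state supervisor if so. Problem 1 is therefore semidecidable. Its answer is unchanged if attackers and supervisors must be finite automata.

## IV. The Limits of Decidability

### A. Definition of the reduction

A *counter program* $M$ has a finite set $C$ of counters, initially zero, and finitely many locations, starting from $\ell_1$. Each location carries one instruction:

- $inc(c)$, $dec(c)$ or $zero(c)$, with one successor;
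- $choice$, with two successors;
- $halt$, which is its own successor.

The instruction $dec(c)$ requires $c>0$. In an *exact run*, $zero(c)$ requires $c=0$. In a *reset run*, it sets $c$ to $0$. Existence of a halting exact run is undecidable with two counters [10]. Existence of a halting reset run is Ackermann-hard when $C$ is part of the input [11].

We build a plant $G_{M,\mu}$, for $\mu\in\{0,2\}$, in two variants. Its observable events are $b$, $\beta$ and an uncompromised, uncontrollable event $\#$.

- **Budget variant.** Here $A$ is $\mathrm{Del}_k$ or $\mathrm{Edit}_k$, with $k\ge2$ and $\Sigma_a=\{b\}$. We take $\beta=b$, and this event is controllable.
- **One-state variant.** Here $A$ has one state, $b$ is insertable but not deletable, and $\beta$ is deletable. All compromised events are uncontrollable, and those other than $b,\beta$ never occur in the plant. We put $k=0$.

The unobservable events are $\tau$ and five controllable *announcements* $a_0,a_1,a_2,a_R,a_S$.

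**Definition 3.** The main states of $G_{M,\mu}$ are triples (role, location, stage). The stages are $0,1,2,3,idle,fired$. The roles are

- $source$ and $fresh$;
- $token(c,\kappa)$, with $c\in C$ and $\kappa\in\{1,2\}$;
- $referee(m)$, with $m\in\{0,\dots,\mu\}^C$.

From $x_0$, the event $\#$ leads to $(source,\ell_1,0)$. The string $\tau b^k\#$ leads through new states to $(referee(0),\ell_1,0)$. We call this part the *prologue*. The following transitions keep the role and location unless indicated.

1. Every role has $0\xrightarrow{\#}1\xrightarrow{b}2\xrightarrow{\#}idle$.
2. There is a *birth* transition $(source,\ell,0)\xrightarrow{\beta}(fresh,\ell,0)$.
3. A referee has $0\xrightarrow{\tau}need\xrightarrow{\beta}ok$, where $need$ is a new state. All other roles have a $\tau$-loop at stage 1.
4. The roles $fresh$ and $token$ have $2\xrightarrow{b}3\xrightarrow{\#}fired$ in the budget variant, and $1\xrightarrow{\#}fired$ in the one-state variant.

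At the stages $idle$ and $fired$, the active events are exactly the announcements. The event $a_R$ sends a referee to $bad$ and every other role to $ok$. The event $a_S$ sends the source to $bad$ and every other role to $ok$.

For $\nu\in\{0,1,2\}$, the event $a_\nu$ leads to stage 0 at the successor location. At a $choice$, this is the first successor if $\nu=0$ and the second otherwise. The role is kept, with these exceptions:

| Role | Condition | Result |
|---|---|---|
| $fresh$ | $choice$, and either idle with $\nu>0$ or fired with $\nu=0$ | $bad$ |
| | $inc(c)$, idle | role $token(c,\max(\nu,1))$ |
| | all other cases | $ok$ |
| $token(c,\kappa)$ | fired, $dec(c)$, $\nu<\kappa$ | $bad$ |
| | fired, all other cases | $ok$ |
| | idle, $zero(c)$ | $ok$ |
| $referee(m)$ | $halt$ | $bad$ |
| | $inc(c)$, $\nu=2$ | $m_c:=m_c+1$, or $bad$ if $m_c=\mu$ |
| | $dec(c)$, $\nu=2$ | $m_c:=\max(m_c-1,0)$ |
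| | $dec(c)$, $\nu=0$ | $ok$ |
| | $zero(c)$, $m_c>0$ | $ok$ |

A passage from stage 0 to $idle$ or $fired$, followed by an announcement, is a *round*. Round $j$ reaches $idle$ or $fired$ with the $(2j+1)$-th $\#$. A run has at most one birth.

Intuitively, the supervisor narrates a run of $M$ and loses if it halts. One edit hides a birth, which adds a token to the executions that the supervisor considers possible. A second edit later makes that token appear as fired. The supervisor escapes if no token fires at a decrement. When $\mu=2$, it can also mark tokens secretly with $a_2$, and it escapes if a mark is outstanding at a zero test.

### B. Properties

Both propositions hold for both variants.

**Proposition 2.** Suppose that $\mu=2$ and $M$ has a halting exact run, or that $\mu=0$ and $M$ has a halting reset run. Then $A$ has an irresistible implementation for $G_{M,\mu}$.

**Proposition 3.** Let $F$ be irresistible for $G_{M,\mu}$, possibly eavesdropping. Then $M$ has a halting reset run. If $\mu=2$ and $F$ does not eavesdrop, then $M$ has a halting exact run.

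### C. Classification

**Theorem 1.** Fix a one-state attack automaton $A$ with insertable events $I$ and deletable events $D$.

(a) If $I\subseteq D$, let $F_0$ delete all events of $D$ and insert nothing. For every plant, either $F_0$ is irresistible or some supervisor resists $A$.

(b) If $D=\emptyset$, an irresistible implementation exists if and only if the implementation that never edits is irresistible.

(c) If $I\not\subseteq D$ and $D\neq\emptyset$, Problem 1 is undecidable.

In cases (a) and (b), Problem 1 is solvable in exponential time.

**Theorem 2.** Let $A$ be $\mathrm{Del}_k$ or $\mathrm{Edit}_k$. For $k=1$, Problem 1 is 2EXPTIME-complete. For every fixed $k\ge2$ it is undecidable, even for plants with eight events, of which two are observable and one is compromised.

**Corollary 1.** In the undecidable cases, no computable function of the plant bounds the number of states of a smallest irresistible implementation.

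Indeed, such a bound would leave finitely many candidates, each of which can be tested.

*Remark 2.* Among one-state automata, the alternative in Theorem 1(a) characterizes $I\subseteq D$. If $b\in I\setminus D$, start $H$ at $g_0$. No supervisor resists $A$, since $b_i\#$ and $b\#$ are received alike. Yet every implementation is resisted, by Remark 1.

## V. Attackers That See the Control Decisions

Let $Q$ be the set of pairs $(E,z)$, where $E\subseteq X$ and $z$ is a state of $A$. These are the player-1 states of the arena of [1]. The synthesis there tracks sets of arena states. We track multisets, because two histories with the same arena state may be edited differently.

Fix $\gamma$ and $q=(E,z)$, and put $\bar E=UR_\gamma(E)$. We call $q$ *failing* if $\bar E$ contains a critical state or a state with no active event in $\gamma$. For a letter $\sigma$ active at $z$, define
$$q\cdot\sigma=\begin{cases}(\bar E,\delta_A(z,\sigma))&\text{if $\sigma$ is an insertion,}\\ (NX_e(\bar E),\delta_A(z,\sigma))&\text{if }\sigma\in\{e,e_d\},\ e\in\gamma,\ NX_e(\bar E)\ne\emptyset.\end{cases}$$
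The letter $\sigma$ *delivers* $e$ if $\sigma\in\{e,e_i\}$ and $e\in\gamma$. Deletions and ignored insertions are *silent*.

A *plan* from $q$ assigns a move to every silent string that $A$ allows from $z$. A string $r$ *follows* the plan if $q\cdot r$ is defined and each letter of $r$ lies in the move assigned to the preceding prefix. The plan *succeeds* if some silent string that follows it, possibly empty, leads to a failing pair. An *$e$-exit* is a string $r$ that follows the plan and whose last letter delivers $e$. Its *type* is $q\cdot r$.

**Definition 4.** View $v\in\mathbb N^Q$ as a population with $v(q)$ members of type $q$. Let $W_0=\emptyset$. Let $v\in W_{n+1}$ if, for every $\gamma$, the members of $v$ can be given plans such that

- some plan succeeds, or
- for some $e$, finitely many $e$-exits of these plans form a population in $W_n$.

The sets $W_n$ are upward closed and increase with $n$. Let $W$ be their union.

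**Proposition 4.** An irresistible eavesdropping implementation exists if and only if $W$ contains the population with a single member, of type $(\{x_0\},z_0)$.

We use the complexity class Ackermann of [13], with primitive recursive reductions.

**Theorem 3.** Given $G$, $X_{crit}$ and $A$, existence of an irresistible eavesdropping implementation is decidable and Ackermann-complete. Hardness holds for each fixed automaton of Theorem 1(c), and for $\mathrm{Del}_k$ and $\mathrm{Edit}_k$ with each fixed $k\ge2$.

## VI. Conclusion

We asked whether the failure of robust synthesis can be attributed to a single attack. For the all-out attacker it always can. For an attacker with two deletions, no algorithm can tell, although synthesis against the whole class is a finite game. We located the boundary of decidability for all edit budgets and all one-state attack automata.

Our lower bounds use unobservable controllable events. We leave open the case $\Sigma_c\subseteq\Sigma_o$, as well as the classification of arbitrary attack automata.

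## Appendix: Proofs

### Proposition 1

The supervisors form a compact product space. A finite run reads finitely many values of $S$. Hence the supervisors that have a failure with $|s|<N$ form an open set. These sets increase with $N$ and cover the space, so one of them is the whole space. (A similar argument appears in [9].)

The values of $F$ on strings of length at least $N$ are then irrelevant. Replace them by one fixed non-inserting move for each state of $A$. ∎

### Proposition 2

Let $\ell_1,\dots,\ell_N$ be the halting run, and identify its steps with rounds. Match each $dec(c)$ round $j$ with a distinct earlier $inc(c)$ round $p$, with no $zero(c)$ between them, and put $\varphi(p)=j$. Put $\varphi(j)=j$ if round $j$ is a $choice$ that takes the second successor.

An $inc(c)$ round $p<j$ is *open at $j$* if it is not matched before $j$ and no $zero(c)$ lies strictly between $p$ and $j$. The number of such rounds is the value of $c$ before step $j$.

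Define $F$ as follows. It deletes the $k$ events $b$ of the prologue, and it deletes a birth. After a birth in round $p$, it makes one more edit in round $\varphi(p)$, if this is defined:

- in the budget variant, it deletes the $b$ that leaves stage 1;
- in the one-state variant, it inserts $b$ on entry to stage 1.

These positions are determined by counting $\#$. The event $\beta$ that leaves $need$ is passed in the budget variant and deleted in the other. All other plant events are passed. In the budget variant, every run has at most $\max(k,2)=k$ deletions.

Suppose that $S$ resists $F$, and put $u_j=\#(\#b\#)^j$. We claim that, for $j\le N$, stage 0 at location $\ell_j$ is reachable with received string $u_{j-1}$ in each of these roles:

- the source;
- for each $inc(c)$ round $p$ open at $j$, some $token(c,\kappa_p)$ born in round $p$;
- some $referee(m)$, where each $m_c$ is at most the number of open $inc(c)$ rounds with $\kappa_p=2$.

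For $j=1$ this holds because the prologue must not deadlock.

Assume the claim for $j$. The state $need$ forces $\beta\in S(u_{j-1})$, so the role $fresh$ is also reached with received string $u_{j-1}$. The referee at stage 1 forces $b\in S(u_{j-1}\#)$. All these runs can therefore continue to the received string $u_j$. Those born in a round $p$ with $\varphi(p)=j$ arrive fired, and the others arrive idle.

To avoid deadlock, $S(u_j)$ contains an announcement. It contains neither $a_R$ nor $a_S$, since the referee and the source are present. Fix $a_\nu\in S(u_j)$ and let all the runs execute it.

- At $choice$, the fresh run forces $\nu$ to select $\ell_{j+1}$.
- At $inc(c)$, the fresh run becomes a token. The value $m_c$ increases only if this token has $\kappa=2$.
- At $dec(c)$, the fired token forces $\nu\ge\kappa_p\ge1$, so the referee continues. If $\kappa_p=2$, then $m_c$ decreases or stays zero, which preserves the bound.
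- At $zero(c)$, we have $m_c=0$, because either $\mu=0$ or no $inc(c)$ round is open. So the referee continues.

This proves the claim for $j+1$ when $j<N$. In round $N$, the announcement sends the referee to $bad$, a contradiction. ∎

### Proposition 3

By Proposition 1, assume that $F$ never inserts forever. All supervisors below issue $\gamma_0=\Sigma_o\cup\{\tau\}$ until the first $\#$ is received.

*Step 1: the prologue in the budget variant.* Let $w_S$ and $w_R$ be the strings received on completion of the observable strings $\#$ and $b^k\#$. Suppose that they differ. Issue $\gamma_0\cup\{a_R\}$ on extensions of $w_S$, and $\gamma_0\cup\{a_S\}$ on extensions of $w_R$. Nothing deadlocks and every announcement leads to $ok$, contradicting irresistibility.

Thus $w_S=w_R$. The insertions made before the first observable event are common to both runs, so all $k$ events $b$ are deleted. This exhausts the budget, and a referee's run has no other edit.

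*Step 2: a family of supervisors.* For a sequence $\alpha=\alpha_1\alpha_2\cdots$ of announcements, we define strings $u_j$ and a supervisor $S_\alpha$.

In the budget variant, put $u_j=\#(\#b\#)^j$. In the one-state variant, let $u_j$ be the received string just after $F$ has processed the observable string $\#(\#b\#)^j$.

For a string $u$ containing $\#$, let $v$ be its longest prefix ending in $\#$. Put
$$S_\alpha(u)=\begin{cases}\gamma_0\cup\{\alpha_j\}&\text{if }v=u_j\text{ for some }j\ge1,\\ \gamma_0\cup\{a_R\}&\text{otherwise.}\end{cases}$$
There is one exception: in the budget variant, $b$ is disabled at the strings $u_j\#b$, $j\ge0$.

If $F$ eavesdrops, this definition is by induction on $j$, and $u_j$ depends only on $\alpha_1,\dots,\alpha_{j-1}$. Otherwise $u_j$ does not depend on $\alpha$.

Say that a run is *on track* in round $j$ if its received string at the $(2j+1)$-th $\#$ is $u_j$. A referee is always on track. A run that is off track can only announce $a_R$, which takes it to $ok$. Hence every run that enters round $j$ has been on track so far and has executed $\alpha_1,\dots,\alpha_{j-1}$. These announcements determine its location $\ell_j$. The state $bad$ can be reached only by executing some $\alpha_j$ on track.

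No $S_\alpha$ deadlocks outside $bad$. An announcement is always enabled at the stages $idle$ and $fired$. The other states without an active uncontrollable event occur only in the budget variant. They are prologue states, $need$, and a referee's stage 1. Their received strings have the forms $\epsilon$, $u_j$ and $u_j\#$, where $b$ is enabled.

*Step 3: tokens cannot be duplicated.* Consider two runs that are born in round $p$ and reach $idle$ or $fired$ on track in round $j$. If $F$ eavesdrops, take them under the same $\alpha_1,\dots,\alpha_{j-1}$. Otherwise, allow different sequences $\alpha$. We claim that their observable strings are equal.

If not, let $j'$ be the first round in which they differ. One run is idle there and the other is fired. In either variant, their observable strings through that round are $t\#$ and $tb\#$, for a common $t$. By Remark 1, both runs have the same received string $v$ just before the event that follows $t$. The first run is on track, so $v\#=u_{j'}$.

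In the budget variant, $v=u_{j'-1}\#b$, so the second run executes a disabled $b$. In the one-state variant, this $b$ cannot be deleted, so the second run goes off track. Both are contradictions.

Say that $p$ *fires in round $j$* if some run born in round $p$ reaches $fired$ on track in round $j$. If $F$ eavesdrops, this refers to the given $\alpha_1,\dots,\alpha_{j-1}$. Otherwise, the run may be under any $\alpha$. The claim has two consequences.

(i) If $p$ fires in round $j$, then no run born in round $p$ is idle and on track in round $j$.

(ii) Each $p$ fires in at most one round. Indeed, a run that fires was idle and on track in all earlier rounds from its birth.

*Step 4: a reset run.* Choose $\alpha_j$ inductively, according to the instruction at $\ell_j$.

- At $inc$ or $zero$, take $a_0$.
- At $choice$, take $a_1$ if $j$ fires in round $j$, and $a_0$ otherwise.
- At $dec(c)$, take $a_1$ if some earlier $inc(c)$ round $p$, with no $zero(c)$ since, fires in round $j$. Otherwise take $a_0$, and take $a_R$ in all later rounds.
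- At $halt$, stop the construction.

Suppose that the construction never stops. By (i), no fresh run reaches $bad$. All tokens have $\kappa=1$, and $a_1$ is announced whenever a token of $c$ is fired on track at $dec(c)$. The value $\alpha_j=a_R$ is used only after the referee has gone to $ok$. So $S_\alpha$ resists $F$, a contradiction.

The construction therefore stops at $halt$, in some round $N$. Every $dec(c)$ round has a witness $p$ as in the third rule, and the witnesses are distinct by (ii). Hence $\ell_1,\dots,\ell_N$ is a halting reset run.

*Step 5: the audit.* Now let $\mu=2$, and assume that $F$ does not eavesdrop. Suppose that some round $z$ executes $zero(c)$ with $c>0$. Let $J$ be the set of rounds before $z$ and after the previous $zero(c)$, if any. Then $J$ has more $inc(c)$ rounds than $dec(c)$ rounds. By the pigeonhole principle, one of the following holds.

1. Some $inc(c)$ round $p\in J$ fires in no $dec(c)$ round of $J$.
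2. Two $inc(c)$ rounds $p,q\in J$ fire in the same $dec(c)$ round $j\in J$.

Change the announcement to $a_2$ in round $p$ in case 1, and in rounds $p,q,j$ in case 2. Announce $a_R$ after round $z$. The locations through round $z$ are unchanged. So is the relation "fires", because $F$ does not eavesdrop.

Fresh runs remain safe, since the announcements at choices are unchanged. Tokens with $\kappa=1$ are safe, since every decrement before $z$ has $\nu\ge1$. In case 1, no token with $\kappa=2$ is fired on track at a $dec(c)$. In case 2, by (ii), this happens only in round $j$, where $\nu=2$.

Finally, the referee's value $m_c$ never exceeds 2, and it equals 1 in round $z$. The referee then goes to $ok$, so $a_R$ is safe afterwards. The new supervisor resists $F$, a contradiction. Hence the run is exact. ∎

### Theorem 1

(a) Suppose that $S$ resists $F_0$, and let $\pi$ erase the events of $D$. Put $S'(u)=S(\pi(u))$. All edits concern events of $D$. So in any run of $S'$, with observable string $t$, the decision in force is $S(\pi(t))$. The same is true of $S$ against $F_0$. A failure of $S'$ would thus give a failure of $S$, and so $S'$ resists $A$.

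(b) Suppose that $S$ resists the implementation that never edits. Given $F$, let $S'$ keep a copy of the attack string $s$ and of the observable string $t$, and let it issue $S(t)$. While the move of $F$ inserts a disabled event, $S'$ appends that insertion to its copy of $s$. When an event is received, the current move tells whether it is inserted or genuine, and $S'$ updates its copies accordingly.

Nothing is deleted, so the copy of $t$ is always correct. Hence $S'$ resists $F$. The converse is immediate.

In (a) and (b), it remains to test a single one-state implementation, which takes exponential time.

(c) Choose $b\in I\setminus D$ and $\beta\in D$. Apply Propositions 2 and 3 to the one-state variant, with two counters and $\mu=2$. ∎

### Theorem 2

For $k\ge2$, apply Propositions 2 and 3 to the budget variant, with two counters and $\mu=2$. Now let $k=1$.

*Upper bound.* After the edit, the only move is $\Sigma_o$. Before it, $s=u$. So $F$ is a labelling of the tree $\Sigma_o^*$ by moves.

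Describe the configurations entered on receipt of $u$ by a set $K\subseteq X\times\{0,1\}$, where the bit records whether the edit has been made. The set $K$, the decision $\gamma=S(u)$ and the move $\theta=F(u)$ determine whether a failure occurs at $u$. Write $fail(K,\gamma,\theta)$ for this condition. They also determine the set $next(K,\gamma,\theta,e)$ that describes $ue$. For families $V_e$ of such sets, define
$$\Phi\big(\theta,(V_e)_{e\in\Sigma_o}\big)=\{K:\ \forall\gamma\ [\,fail(K,\gamma,\theta)\ \vee\ \exists e\ next(K,\gamma,\theta,e)\in V_e\,]\}.$$

Let $V^n(F)$ be the family of sets $K$ from which every supervisor fails before receiving $n$ events. Let $F_e$ be the subtree of $F$ at $e$. Decisions in different subtrees are independent, so
$$V^0(F)=\emptyset,\qquad V^{n+1}(F)=\Phi\big(F(\epsilon),(V^n(F_e))_e\big).$$

Let $\mathcal V$ be the closure of $\{\emptyset\}$ under $\Phi$. It contains every $V^n(F)$. Conversely, each member of $\mathcal V$ is included in some $V^n(F)$. This follows by induction, since the subtrees of $F$ can be chosen independently, $\Phi$ is monotone, and $V^n(F)$ increases with $n$.

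By Proposition 1, the answer is positive exactly when some member of $\mathcal V$ contains $\{(x_0,0)\}$. Since $|\mathcal V|\le2^{4^{|X|}}$, the closure is computable in doubly exponential time.

*Lower bound.* We use programs with finitely many locations and Boolean variables, initially 0. Each step consumes a bit $\nu$, which selects the next location. There are five kinds of step:

- an *assignment* of a constant to a variable, which ignores $\nu$;
- a *test*, where $\nu$ must be the value of a given variable;
- a *secret* input, where $\nu$ is arbitrary;
- a *public* input, where $\nu$ is arbitrary;
- a *query*, where $\nu$ must be $O(w)$.

Here $O:\{\#,\diamond\}^*\to\{0,1\}$ is an oracle and $w$ is the current *transcript*. A public input with $\nu=1$ appends $\diamond$ to the transcript, and every other step appends $\#$. Some locations are accepting.

We first show that it is 2EXPTIME-hard to decide whether some oracle makes all executions accept. The argument follows [8]. Take an alternating Turing machine that uses $2^n$ cells, with $n$ polynomial in the input length. Let it make binary choices and alternate strictly. Its acceptance problem is 2EXPTIME-hard [14].

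The program secretly reads an $n$-bit position $p$. It then works in phases. In each phase it reads a configuration from the oracle, followed by a choice bit. The bit comes from the oracle at existential steps, and from a public input at universal steps.

The program checks cell $p$ against the initial configuration, or against cells $p-1,p,p+1$ and the choice bit of the previous phase. If the check fails, it loops forever. If the check passes and the configuration shows an accepting state, it accepts. We pad the program so that the times of its queries and inputs do not depend on the data. Its size is polynomial.

For fixed public bits, the oracle then supplies the same configurations for every $p$, and a first error is caught by some $p$. Thus all executions accept exactly when the oracle describes an accepting computation tree.

Next we turn a program into a plant. The only controllable events are $a_0,a_1$, and $\Sigma_a=\{b\}$. The observable events are $b,\#,\diamond,\star$. For each variable $v$, a separate unobservable event leads from $x_0$ to $(\ell_1,v,0)$, where $\ell_1$ is the initial location. A state $(\ell,v,y)$ records a location and the value $y$ of $v$. It is identified with $bad$ if $\ell$ is accepting.

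Otherwise, its active events are $a_0$ and $a_1$. The event $a_\nu$ leads to $bad$ if $\ell$ tests $v$ and $\nu\ne y$. In all other cases it leads to an intermediate state, from which the transcript letter leads to the updated triple. At a query, the intermediate state also has a $\star$-transition to the state $g_\nu$ of $H$.

Suppose that $O$ makes all executions accept. After $w\star$, let $F$ delete the first $b$ if $O(w)=1$, and the second $b$ otherwise. By Example 2, enabling $a_\nu$ with $\nu\neq O(w)$ at a query causes a failure. So does a false value at a test, or enabling no announcement. A resisting supervisor would therefore trace out an execution, which ends in $bad$. Hence $F$ is irresistible.

Conversely, let $F$ be an irresistible implementation of $\mathrm{Edit}_1$ or $\mathrm{Del}_1$. Put $O(w)=1$ if $F$ deletes the last event of the observable string $w\star b$, and $O(w)=0$ otherwise. Suppose that some execution never accepts. Let the supervisor count transcript letters and enable only the announcement of the next bit of that execution.

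After $w\star$, the plant is in $g_\nu$ with $\nu=O(w)$. The $(\nu+1)$-th $b$ is not deleted: by definition if $\nu=0$, and because the edit is spent if $\nu=1$. By Remark 1, the supervisor can distinguish $n_0$ from $n_1$ and enable the right event. It resists $F$, a contradiction. ∎

### Proposition 4

Consider a history $h=\gamma_0e_1\cdots\gamma_{n-1}e_n$ of decisions and received events. Given $F$, the *entries* of $h$ are the attack strings that are possible under these decisions at the moment when $e_n$ is received. The empty history has the single entry $\epsilon$. The type of an entry $s$ consists of the plant states possible at that moment and $\delta_A(z_0,s)$. There may be infinitely many entries.

For a next decision $\gamma$, the values $F(sr,\gamma_0\cdots\gamma_{n-1}\gamma)$, with $r$ silent, form a plan for $s$. By the rules of Section III-C, a failure occurs under $\gamma$ at $h$ exactly when one of these plans succeeds. The entries of $h\gamma e$ are given by their $e$-exits.

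Such an argument of $F$ determines $h$, $\gamma$ and the factorization $sr$. Plans can therefore be chosen independently for all triples $(h,\gamma,s)$.

Suppose that the entries of $h$ include a population in $W_n$. By induction on $n$, Definition 4 supplies plans at $h$ and its extensions under which every supervisor consistent with $h$ fails. Taking $h$ empty proves sufficiency.

For necessity, fix $F$. Call $h$ *good* if no finite set of its entries forms a population in $W$. We claim that a good $h$ has a decision $\gamma$ under which no plan of $F$ succeeds and every $h\gamma e$ is good.

Otherwise, for each $\gamma$, finitely many entries witness one of the two alternatives of Definition 4. Since $\Gamma$ is finite, the union of these witnesses is a population in $W$. This is a contradiction.

If the initial population is not in $W$, the empty history is good. Choosing such a decision at every step defines a supervisor that resists $F$. ∎

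### Theorem 3

The plant $G_{M,0}$ has size polynomial in $M$. By Propositions 2 and 3, it admits an irresistible eavesdropping implementation exactly when $M$ has a halting reset run. This proves hardness.

For the upper bound, let $d=|Q|\ge2$. We first show by induction that the minimal elements of $W_n$ have coordinates at most $d^n$.

Let $v\in W_{n+1}$. For each $\gamma$, the witness in Definition 4 needs either one successful plan or at most $d\cdot d^n$ exits. It therefore uses a subpopulation $v_\gamma\le v$ with at most $d^{n+1}$ members. The coordinatewise maximum of the $v_\gamma$ lies in $W_{n+1}$ and below $v$, which proves the bound.

Next we compute these minimal elements. Fix $\gamma$. A successful plan from $q$ exists exactly when a failing pair is reachable by silent letters, because every active letter belongs to some move.

For fixed $e$, write $R(q,y)$ if the $e$-exits of some plan from $q$ include the population $y$. Then $R$ is the least relation closed under the following rule. We have $R(q,y)$ if $y=\sum_{\sigma\in\theta}y_\sigma$ for some move $\theta$, where for each $\sigma$

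- $y_\sigma=0$, or
- $\sigma$ delivers $e$ and $y_\sigma$ is one member of type $q\cdot\sigma$, or
- $\sigma$ is silent and $R(q\cdot\sigma,y_\sigma)$ holds.

For vectors with coordinates at most $d^n$, this is a finite fixed-point computation. To test the second alternative of Definition 4, we try all ways of splitting a minimal element of $W_n$ among the members of $v$. Hence the minimal elements of $W_{n+1}$ are computable from those of $W_n$ in time elementary in $n$ and the input size.

The iteration stops when $W_{n+1}=W_n$. Until then, pick a minimal element $v_n$ of $W_{n+1}$ outside $W_n$. For $m<n$ we have $v_m\in W_n$, and so $v_m\not\le v_n$. The coordinates of $v_n$ are at most $d^{n+1}\le g^n(d)$, where $g^n$ is the $n$-th iterate of $g(x)=x^2$.

We now apply the length function theorem for Dickson's lemma [12], [13]. For a fixed increasing primitive recursive $g$, it bounds the length of every sequence in $\mathbb N^d$ with these two properties by $\mathrm{Ack}(p(d))$, where $p$ is primitive recursive. So $W$ is computable in Ackermannian time, and Proposition 4 completes the proof. ∎
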